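# The Multiprojection Algorithm in the Inconsistent Case: Classifying the Smooth Distances That Give Convergence for Three or More Sets and Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiprojection algorithm of Censor and Elfving seeks a common point of convex sets $C_1,\dots,C_I$ in $R^J$ by projecting onto all of them simultaneously, each with its own Bregman distance. Byrne and Censor left open whether it converges when there is no common point. We answer this question for $I\ge3$, $J\ge3$ and Legendre functions of class $C^4$ with positive definite Hessians. The algorithm converges for all nonempty compact convex subsets of the common zone in exactly two cases. Up to affine terms, the functions must be either quadratic polynomials divided by one common affine function, or positive multiples of $\sqrt{1+\|x\|^2}$ in suitable affine coordinates. In these cases the iteration is nonexpansive in an explicit metric. In every other case it fails to converge for certain polytopes and an open set of starting points, and the failure survives small perturbations of the sets.

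We also show that, with entropic projections onto suitably chosen linear equations in $d+1$ unknowns, the algorithm approximates any prescribed continuous vector field on a compact subset of $R^d$.

# 1 Introduction

Suppose that an unknown vector in $R^J$ is required to lie in each of the closed convex sets $C_1,\dots,C_I$. Errors in the data may make these requirements contradictory, and one seldom knows beforehand whether they do. Simultaneous projection methods are valued in this situation because, with orthogonal projections and bounded sets, they converge whether or not the sets meet; see Combettes [10].

Orthogonal projections can be replaced by those of Bregman [3]. To each set we attach a convex function $f_i$ and the distance

$$D_i(p,x)\triangleq f_i(p)-f_i(x)-\langle\nabla f_i(x),p-x\rangle, \tag{1.1}$$

and we let $P_i(x)$ minimize $D_i(p,x)$ over $p\in C_i$. The *multiprojection algorithm* of Censor and Elfving [7] determines $x^{k+1}$ from

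$$\sum_{i=1}^I\lambda_i\nabla f_i(x^{k+1})=\sum_{i=1}^I\lambda_i\nabla f_i(P_i(x^k)), \tag{1.2}$$

with fixed weights $\lambda_i>0$. Its convergence theory in [7] requires the sets to have a common point.

Byrne and Censor [5] recorded convergence in the inconsistent case as an open question. They avoided the difficulty by changing the averaging step, so that the iteration becomes an alternating minimization, in the sense of Csiszár and Tusnády [11], of the proximity function $\sum_iD_i(P_i(x),x)$. That line of work was continued by Bauschke, Combettes and Noll [1] and by Noll [15]. Other Bregman methods for inconsistent problems use steering parameters [6] or stochastic steps [20]; see also the review [8].

For (1.2) itself we know of an earlier result valid for all compact convex sets only when every $f_i$ is quadratic. The method then consists of alternating orthogonal projections in Pierra's product space [17], and the theorem of Cheney and Goldstein [9] applies; see also [5, Section 5]. On the negative side, Bolte and Pauwels [2] constructed a special Legendre function for which a different method, mirror descent, does not converge.

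In this paper we determine the families $\{f_i\}$ for which (1.2) always converges. We assume that $I,J\ge3$, that the $f_i$ are $C^4$ Legendre functions with positive definite Hessians, and that the sets are compact and lie in the common zone. Our findings are the following.

1. Convergence extends beyond quadratics. It holds for quotients $q_i/\ell$ of quadratic polynomials by a common affine function, and for multiples of the pseudo-Huber function $\sqrt{1+\|x\|^2}$.
2. Up to affine terms and affine changes of variable there are no other cases, whatever the weights (Theorem 5.1).
3. If at least one $f_i$ is separable, as in [5], then convergence holds only when all the $f_i$ are quadratic. Otherwise under-relaxation does not restore it (Corollary 5.1).

The first finding holds for all $I$ and $J$. We do not settle the converse for $I=2$ or $J=2$. Section 6 treats the entropy separately and shows that the failure already occurs for linear equations with positive coefficients.

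The proofs rest on three tools. An inequality for four points, given in Section 3, replaces firm nonexpansiveness. It is used together with an instance of the scaled Bregman identity of Nock, Menon and Ong [14]. Trapping regions, discussed in Section 4, let us reproduce the oscillator of FitzHugh [13] in the slow motion of the iterates between nearly parallel sets. Finally, when that construction is impossible, the cubic form of each $f_i$ turns out to be divisible by its Hessian form. The classical theorem of Maschke, Pick and Berwald (see [16]) then places each graph on a quadric. The appendices prove the version that we need.

# 2 The multiprojection algorithm of Censor and Elfving

The following assumptions are in force throughout.

**Assumption 2.1** Each $f_i$ is a Legendre function. That is, it is closed, proper and convex, it is differentiable and strictly convex on the interior $S_i$ of its domain, and $\|\nabla f_i(x)\|\to\infty$ as $x$ tends to a boundary point of $S_i$. The *common zone* $S\triangleq\bigcap_iS_i$ is nonempty.

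**Assumption 2.2** On $S$, each $f_i$ is of class $C^4$ and its Hessian $H_i$ is positive definite.

Replacing $f_i$ by $\lambda_if_i$ does not change $P_i$. We therefore absorb the weights into the functions and put $\Phi\triangleq\sum_if_i$. Then $\Phi$ is Legendre with zone $S$, and $\nabla\Phi$ maps $S$ diffeomorphically onto the interior of $\operatorname{dom}\Phi^*=\sum_i\operatorname{dom}f_i^*$, where the star denotes convex conjugation; see [18, Theorems 16.4, 23.8, 26.1 and 26.5]. In particular, $\nabla\Phi(S)$ is convex and contains $\sum_i\nabla f_i(p_i)$ whenever all $p_i\in S$.

Let the $C_i\subset S$ be nonempty, compact and convex. A point $p\in C_i$ equals $P_i(x)$ if and only if $\langle\nabla f_i(x)-\nabla f_i(p),v-p\rangle\le0$ for all $v\in C_i$. Equivalently,

$$D_i(v,x)\ge D_i(v,p)+D_i(p,x)\quad\text{for all }v\in C_i. \tag{2.1}$$

As the unique minimizer of a continuous function, $P_i(x)$ depends continuously on the pair $(x,C_i)$, when sets are compared in the Hausdorff metric.

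**Algorithm 2.1**
**Initialization:** Choose $x^0\in S$.
**Iterative Step:** Put $x^{k+1}=T(x^k)$, where $T$ is defined by

$$\nabla\Phi(T(x))=\sum_{i=1}^I\nabla f_i(P_i(x)). \tag{2.2}$$

We also consider the relaxed step

$$\nabla\Phi(x^{k+1})=\nabla\Phi(x^k)-\alpha_kN(x^k),\qquad N(x)\triangleq\sum_{i=1}^I\big(\nabla f_i(x)-\nabla f_i(P_i(x))\big). \tag{2.3}$$

The sequence $\{\alpha_k\}$ is *admissible* if $0\le\alpha_k\le1$ and $\sum_k\alpha_k=\infty$. The choice $\alpha_k=1$ gives Algorithm 2.1.

These iterations are unaffected by adding an affine function to any $f_i$, or by multiplying all the $f_i$ by one positive constant. They also commute with invertible affine changes of variable.

**Definition 2.1** *The family $\{f_i\}$ is **convergent** if Algorithm 2.1 converges for all nonempty compact convex sets $C_i\subset S$ and all $x^0\in S$. The family **fails robustly** if there are polytopes $C_i\subset S$ with empty intersection, and a nonempty open set $O\subset S$, with the following property: for these polytopes, and for all compact convex sets sufficiently close to them, no sequence generated from $x^0\in O$ converges.*

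# 3 An inequality for four points

When $\sigma=\sigma'$, the next lemma is the usual proof that orthogonal projections are firmly nonexpansive. We need it for unequal factors.

**Lemma 3.1** *Let $y,y',p,p'$ belong to an inner product space and let $\sigma,\sigma'>0$. Suppose that*

$$\sigma'\|p'-y\|^2\ge\sigma'\|p'-p\|^2+\sigma\|p-y\|^2,$$

$$\sigma\|p-y'\|^2\ge\sigma\|p-p'\|^2+\sigma'\|p'-y'\|^2.$$

*Then*

$$\|p-p'\|^2+\frac{\|\sigma(p-y)-\sigma'(p'-y')\|^2}{\sigma\sigma'}\le\|y-y'\|^2. \tag{3.1}$$

**Proof:** Divide the hypotheses by $\sigma'$ and $\sigma$, respectively, and add them. Substituting the identity

$$\|p'-y\|^2+\|p-y'\|^2=\|p-p'\|^2+\|y-y'\|^2+2\langle p-y,p'-y'\rangle$$

gives

$$\|y-y'\|^2\ge\|p-p'\|^2+\frac{\sigma}{\sigma'}\|p-y\|^2+\frac{\sigma'}{\sigma}\|p'-y'\|^2-2\langle p-y,p'-y'\rangle,$$

which is (3.1). ∎

# 4 Trapping regions

**Definition 4.1** *Let $G:R^d\to R^d$ be continuous. A **trap** for $G$ is a compact set $K=\{\zeta\mid V_1(\zeta)\le0,\ V_2(\zeta)\le0\}$ with nonempty interior, where the $V_j$ are $C^1$, such that $G$ has no zero in $K$ and $\langle\nabla V_j,G\rangle<0$ on $K\cap\{V_j=0\}$, for $j=1,2$.*

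**Lemma 4.1** *If $K$ is a trap for $G$, then there is $\epsilon>0$ with the following properties.*

(a) *If $\zeta\in K$, $0\le h\le\epsilon$ and $\|g-G(\zeta)\|\le\epsilon$, then $\zeta+hg\in K$.*

(b) *No sequence $\zeta^{k+1}=\zeta^k+h_kg^k$ made of such steps, with $\sum_kh_k=\infty$, converges.*

**Proof:** Suppose that (a) fails for every $\epsilon$. By compactness there are an index $j$ and sequences $\zeta^n\to\zeta$ in $K$, $h_n\to0$ and $g^n\to G(\zeta)$ with $V_j(\zeta^n)\le0<V_j(\zeta^n+h_ng^n)$. Then $V_j(\zeta)=0$, and the mean value theorem gives $\langle\nabla V_j(\zeta),G(\zeta)\rangle\ge0$, a contradiction.

Now decrease $\epsilon$ below $\frac12\min_K\|G\|$. If $\zeta^k\to\zeta$, then $\langle g^k,G(\zeta)\rangle\ge\frac14\|G(\zeta)\|^2$ for large $k$. Hence $\langle\zeta^k,G(\zeta)\rangle\to\infty$, which is impossible. ∎

For $d\ge2$ we use the following field of FitzHugh's type:

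$$G_0(\zeta)\triangleq(2\zeta_1-\zeta_1^3-\zeta_2,\ 3\zeta_1-\zeta_2,\ -\zeta_3,\dots,-\zeta_d).$$

It is a linear map of rank one minus the gradient of a convex function:

$$G_0(\zeta)=\zeta_1\omega-\nabla\Psi(\zeta), \tag{4.1}$$

where $\omega\triangleq(3,4,0,\dots,0)$ and $\Psi(\zeta)\triangleq\frac12(\zeta_1+\zeta_2)^2+\frac14\zeta_1^4+\frac12\sum_{j\ge3}\zeta_j^2$.

**Lemma 4.2** *The field $G_0$ has a trap.*

**Proof:** The only zero of $G_0$ is the origin. Let $V_1=3\zeta_1^2+\sum_{j\ge2}\zeta_j^2-7$. Where $V_1=0$ we have

$$\tfrac12\langle\nabla V_1,G_0\rangle=9\zeta_1^2-3\zeta_1^4-7\le-\tfrac14.$$

The form $W=3\zeta_1^2-3\zeta_1\zeta_2+\zeta_2^2$ is positive definite in $(\zeta_1,\zeta_2)$, and

$$\langle\nabla W,G_0\rangle=W-\zeta_1^3(6\zeta_1-3\zeta_2)=W+O(W^2).$$

So we may take $V_2=\mu-W$ with a small $\mu>0$. ∎

# 5 The main results

Write $\hat x\triangleq(x,1)\in R^{J+1}$. Below, $q$ and $q_i$ are polynomials of degree at most two, and $Q$ and $Q_i$ are the quadratic forms on $R^{J+1}$ with $q(x)=Q(\hat x)$ and $q_i(x)=Q_i(\hat x)$. We use the same letters for the associated bilinear forms. The $c_i$ are positive constants.

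**Definition 5.1** *The family $\{f_i\}$ is of type 1, 2 or 3 if, after subtracting an affine function from each member, it has the corresponding form on $S$.*

**Type 1:** *$f_i=q_i/\ell$, where $\ell$ is affine, possibly constant, and $S=\{\ell>0\}$.*

**Type 2:** *$f_i=c_i\sqrt q$, where $Q$ is positive definite and $S=R^J$.*

**Type 3:** *$f_i=-c_i\sqrt q$, where $Q$ has one positive and $J$ negative eigenvalues, and $S$ is a component of $\{q>0\}$.*

Type 1 includes the families of quadratics. In type 2, an affine change of variable makes $q$ a multiple of $1+\|x\|^2$. The types do not depend on the weights $\lambda_i$.

**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold, and let $I\ge3$ and $J\ge3$. Then the family $\{f_i\}$ is convergent if and only if it is of type 1 or type 2. Every other family fails robustly.*

The proof is organized around the following notion.

**Definition 5.2** *A **common scale** for the family on an open convex set $U\subseteq S$ is a positive $C^2$ function $w$ on $U$ such that, for all $i$, all $x\in U$ and all $v\in R^J$,*

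$$w(x)\,\nabla^3f_i(x)[v,v,v]=-3\langle\nabla w(x),v\rangle\,\langle H_i(x)v,v\rangle. \tag{5.1}$$

In Appendix B we show that a family with a common scale on $S$ is of type 1, 2 or 3. Theorem 5.1 therefore follows from Propositions 5.1, 5.2 and 5.3 below.

## 5.1 The case in which the family is of type 1 or type 2

Put $w=\ell$ for type 1 and $w=\sqrt q$ for type 2, and let $Y(x)\triangleq\hat x/w(x)$. The next identity is an instance of the one in [14].

**Lemma 5.1** *There are Euclidean norms $\|\cdot\|_i$ on $R^{J+1}$ such that*

$$D_i(p,x)=w(p)\,\|Y(p)-Y(x)\|_i^2\quad\text{for all }p,x\in S. \tag{5.2}$$

**Proof:** For type 1, write $\ell(x)=L(\hat x)$ with $L$ linear. The affine function tangent to $q_i/\ell$ at $x$ is

$$p\mapsto2Q_i(Y(x),\hat p)-Q_i(Y(x))L(\hat p).$$

Hence $D_i(p,x)=w(p)Q_i(Y(p)-Y(x))$. The set $Y(S)$ is relatively open in the hyperplane $L=1$, so strict convexity shows that $Q_i$ is positive definite on $\ker L$. Adding a large multiple of $L^2$ makes $Q_i$ positive definite without changing it on $\ker L$.

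For type 2, the function tangent to $\sqrt q$ at $x$ is $p\mapsto Q(Y(x),\hat p)$. Since $Q=1$ on $Y(S)$,

$$D_i(p,x)=c_iw(p)\big(1-Q(Y(x),Y(p))\big)=\tfrac12c_iw(p)Q(Y(p)-Y(x)).$$

∎

Define a metric on $S$ by

$$\rho(x,x')^2\triangleq\sum_{i=1}^I\|Y(x)-Y(x')\|_i^2.$$

Both $Y$ and its inverse are smooth. Therefore $\rho$ is Lipschitz equivalent to the Euclidean metric on compact subsets of $S$.

**Proposition 5.1** *Let the family be of type 1 or type 2, with any $I$ and $J$, and let the $C_i\subset S$ be nonempty, compact and convex. Then $T$ is nonexpansive with respect to $\rho$. Every sequence generated by Algorithm 2.1 converges to a fixed point of $T$, and $\|x^{k+1}-x^k\|=o(k^{-1/2})$.*

**Proof:** Let $x,x'\in S$, $p_i=P_i(x)$ and $p_i'=P_i(x')$. Put

$$E(a,b)\triangleq w(a)(Y(a)-Y(b))=\hat a-\frac{w(a)}{w(b)}\hat b.$$

By (2.1) and (5.2), Lemma 3.1 applies to the points $Y(x),Y(x'),Y(p_i),Y(p_i')$, with $\sigma=w(p_i)$ and $\sigma'=w(p_i')$. It gives

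$$\|Y(p_i)-Y(p_i')\|_i^2+\frac{\|E(p_i,x)-E(p_i',x')\|_i^2}{w(p_i)w(p_i')}\le\|Y(x)-Y(x')\|_i^2. \tag{5.3}$$

Next, (1.1) and (2.2) imply that, for all $v\in S$,

$$\sum_iD_i(v,p_i)=\sum_iD_i(v,Tx)+\sum_iD_i(Tx,p_i).$$

Use this with $v=Tx'$, and then exchange the roles of $x$ and $x'$. We obtain the hypotheses of Lemma 3.1 in the product space with squared norm $\sum_i\|\cdot\|_i^2$. The four points are now $(Y(p_i))_i$, $(Y(p_i'))_i$, $(Y(Tx))_i$ and $(Y(Tx'))_i$, and the factors are $w(Tx)$ and $w(Tx')$. Thus

$$\rho(Tx,Tx')^2+\sum_i\frac{\|E(Tx,p_i)-E(Tx',p_i')\|_i^2}{w(Tx)w(Tx')}\le\sum_i\|Y(p_i)-Y(p_i')\|_i^2. \tag{5.4}$$

Together, (5.3) and (5.4) show that $T$ is nonexpansive.

Let $X$ be the inverse image under $\nabla\Phi$ of the convex hull of $\sum_i\nabla f_i(C_i)$. This subset of $S$ is homeomorphic to a compact convex set and contains $T(S)$. By Brouwer's theorem, $T$ has a fixed point $x'\in X$.

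For $x\in X$, put $r=w(p_1')/w(x')$ and

$$\varepsilon=\|E(p_1,x)-E(p_1',x')\|+\|E(Tx,p_1)-E(x',p_1')\|.$$

The last coordinates of these two differences give

$$\frac{w(p_1)}{w(x)}=r+O(\varepsilon),\qquad\frac{w(Tx)}{w(p_1)}=\frac1r+O(\varepsilon).$$

The remaining coordinates then give, uniformly for $x\in X$,

$$p_1-p_1'=r(x-x')+O(\varepsilon),\qquad Tx-x'=\frac{p_1-p_1'}{r}+O(\varepsilon).$$

Hence $Tx-x=O(\varepsilon)$. By (5.3) and (5.4) there is a constant $M$ such that

$$\|Tx-x\|^2\le M\big(\rho(x,x')^2-\rho(Tx,x')^2\big)\quad\text{for all }x\in X.$$

It follows that $\sum_k\|x^{k+1}-x^k\|^2<\infty$. The sequence has a cluster point $x^*\in X$, which must be a fixed point. Since $\rho(x^k,x^*)$ is nonincreasing, $x^k\to x^*$. Finally, the numbers $\rho(x^{k+1},x^k)^2$ are nonincreasing and summable, so they are $o(1/k)$. ∎

## 5.2 The case in which the family is of type 3

**Proposition 5.2** *If $I,J\ge3$, then every family of type 3 fails robustly.*

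**Proof:** Fix $x^\circ\in S$. We may assume that $\Phi=-\sqrt q$, $q(x^\circ)=1$ and $f_i=c_i\Phi$, with $\sum_ic_i=1$.

The form $Q$ is negative definite on the $Q$-orthogonal complement of $\hat x^\circ$. This complement meets $R^J\times\{0\}$ in dimension at least $J-1\ge2$. So there are $v_1,v_2\in R^J$ with

$$q(x^\circ+y_1v_1+y_2v_2)=1-\|y\|^2\quad\text{for all }y\in R^2.$$

We identify the open unit disc with its image in $S$ and choose all the sets inside it.

Put $h(y)=-\sqrt{1-\|y\|^2}$ and $\xi(x)=(\langle\nabla\Phi(x),v_j\rangle)_{j=1,2}$. Then $P_i(x)$ minimizes $h(y)-\langle\xi(x),y\rangle$ over $C_i$, and

$$\xi(Tx)=\sum_ic_i\nabla h(P_i(x)).$$

Note that $\nabla h(y)=y/\sqrt{1-\|y\|^2}$ maps the disc onto $R^2$.

For a small $\psi>0$, let $C_1$ be the segment with endpoints

$$y_1^-=(0,-\cos\psi),\qquad y_1^+=(\tfrac{\sqrt3}{2}\sin\psi,-\cos\psi).$$

The values of $\nabla h$ there are $(0,-\cot\psi)$ and $(\sqrt3,-2\cot\psi)$. Let $C_2$, with endpoints $y_2^\pm$, be the image of $C_1$ under a counterclockwise quarter turn about the origin. The two segments are disjoint. With $a=\sqrt3/2$ and $b=\frac12\cot\psi$, we can write

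$$\nabla h(y_1^\pm)=m_1\pm(a,-b),\qquad\nabla h(y_2^\pm)=m_2\pm(b,a).$$

Let $\xi^\circ$ have the first coordinate of $m_1$ and the second coordinate of $m_2$. Since $C_i$ is parallel to the $i$th axis, the optimality condition shows that, for $i=1,2$,

$$\pm(\xi(x)-\xi^\circ)_i>a\quad\Longrightarrow\quad P_i(x)=y_i^\pm. \tag{5.5}$$

Take $C_3=\dots=C_I=\{y_0\}$, where $y_0$ solves $c_1m_1+c_2m_2+(1-c_1-c_2)\nabla h(y_0)=\xi^\circ$.

Suppose that $P_1(x)$ and $P_2(x)$ are the endpoints with signs $\sigma=(\sigma_1,\sigma_2)$. Then $Tx$ is a point $x_\sigma$ depending only on $\sigma$, and

$$\xi(x_\sigma)-\xi^\circ=(c_1\sigma_1a+c_2\sigma_2b,\ -c_1\sigma_1b+c_2\sigma_2a).$$

Choose $\psi$ so that $\min(c_1,c_2)\,b>2a$. By (5.5), $T$ maps a whole neighborhood of $x_{(\sigma_1,\sigma_2)}$ to the point $x_{(\sigma_2,-\sigma_1)}$.

There are thus four disjoint closed balls, each mapped by $T$ to the center of the next. After a small perturbation of the sets, each ball is still mapped into the next. No sequence starting in these balls converges. ∎

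## 5.3 The case in which there is no common scale

We begin with projections onto three parallel hyperplanes. Fix a point $x^\circ\in S$, a vector $e\ne0$ and three indices, which we call $1,2,3$. Choose linear coordinates $x=(t,z)\in R\times R^{J-1}$ with $t=\langle e,x\rangle$, so that $e$ becomes $(1,0)$. Near $(x^\circ,0)$ define the $C^3$ maps

$$\pi_i(x,s)\triangleq(\nabla f_i)^{-1}(\nabla f_i(x)-se),\qquad\beta_i(x,s)\triangleq\langle e,\pi_i(x,s)\rangle.$$

Then $\beta_i(x,0)=t$ and $\partial_s\beta_i(x,0)=-A_i(x)$, where $A_i\triangleq\langle e,H_i^{-1}e\rangle>0$.

Let $x$ be near $x^\circ$ and let $b=(b_1,b_2,b_3)$ be near $b^\circ\triangleq(t^\circ,t^\circ,t^\circ)$. The equation $\beta_i(x,s)=b_i$ has a unique small solution $s=s_i(x,b_i)$, which has the sign of $t-b_i$. The point $\pi_i(x,s_i)$ is the projection of $x$ onto the hyperplane $t=b_i$. Put $\Lambda(x,b)\triangleq s_1+s_2+s_3$. Since

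$$\nabla_x\Lambda(x^\circ,b^\circ)=\Big(\sum_{i\le3}1/A_i(x^\circ)\Big)e\ne0, \tag{5.6}$$

the equation $\Lambda(\cdot,b)=0$ defines a hypersurface $\Gamma_b$ near $x^\circ$.

**Definition 5.3** *A **configuration** is a pair $(x,b)$ with $x\in\Gamma_b$ at which $s_1,s_2,s_3$ are all nonzero. It is **rigid** if all the ratios $s_i/s_j$, restricted to $\Gamma_b$, have zero differential at $x$.*

A ratio with nonzero differential will supply the rank-one term in (4.1). Bending one of the hyperplanes will supply the other term.

**Proposition 5.3** *Let $I,J\ge3$, and suppose that the family has no common scale on the open convex set $U\subseteq S$. Then it fails robustly, with the polytopes and the iterates inside $U$. The same sets and starting points give nonconvergence of (2.3) for every admissible sequence $\{\alpha_k\}$.*

**Proof:** By Proposition 7.1 of Appendix A, we can choose $x^\circ\in U$, the vector $e$ and the three indices so that there are nonrigid configurations arbitrarily close to $(x^\circ,b^\circ)$. After a linear change of $z$, we have $\nabla^2_{zz}\Phi(x^\circ)=\mathrm{Id}$. Let $\Omega\subset U$ be a compact convex neighborhood of $x^\circ$. We work so close to $(x^\circ,b^\circ)$ that $x$ and the points $\pi_i(x,s_i)$ are interior to $\Omega$.

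Let $K$ be a trap for $G_0$ in dimension $d=J-1$, and take $\epsilon$ from Lemma 4.1. Choose $\epsilon_1>0$ so that $\|\nabla\Psi(B\zeta)-\nabla\Psi(\zeta)\|\le\epsilon/4$ for all $\zeta\in K$ and all matrices $B$ with $\|B-\mathrm{Id}\|\le\epsilon_1$.

*Step 1: Coordinates near the hypersurface.* Use $(u,\eta)\triangleq\nabla\Phi(x)\in R\times R^d$ as coordinates. By (5.6), at $(x^\circ,b^\circ)$ we have

$$\frac{\partial\Lambda}{\partial u}=\Big(\sum_{i\le3}1/A_i\Big)\langle e,(\nabla^2\Phi)^{-1}e\rangle\in(0,1].$$

The upper bound holds because $1/\langle e,H^{-1}e\rangle=\min\{\langle Hv,v\rangle\mid\langle e,v\rangle=1\}$ is superadditive in $H$. Hence, for some $\kappa_0\in(0,1)$, we have $\kappa_0\le\partial\Lambda/\partial u\le2-\kappa_0$ nearby, and $\Gamma_b$ is a graph $u=\gamma_b(\eta)$.

On $\Gamma_b$, regard $s_i$ and the $z$-component of $\pi_i(x,s_i)$ as functions $s_i(\eta)$ and $Z_i(\eta)$. For $b=b^\circ$, the hypersurface is the hyperplane $t=t^\circ$, and $Z_i$ is the inverse of $z\mapsto\nabla_z\Phi(t^\circ,z)$. Its Jacobian $Z_i'$ at the point corresponding to $x^\circ$ is therefore $\mathrm{Id}$.

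By continuity, we can fix a nonrigid configuration $(\bar x,b)$ with $\|Z_i'(\bar\eta)-\mathrm{Id}\|\le\epsilon_1$ for $i\le3$. Bars denote values at $\bar x$. Put $\nu\triangleq u-\gamma_b(\eta)$. Fix a compact neighborhood $\mathcal N$ of $\bar x$, of the form $\{\|\eta-\bar\eta\|\le r_0,\ |\nu|\le r_0\}$, on which the $s_i$ do not vanish.

*Step 2: The slow vector field.* After renumbering, $s_1/s_2$ has nonzero differential at $\bar\eta$. So the function

$$\theta(\eta)\triangleq\bar s_2s_1(\eta)-\bar s_1s_2(\eta)$$

vanishes at $\bar\eta$ and has nonzero gradient there. An orthogonal change of $z$ acts in the same way on $\eta$ and preserves our bounds. We may thus assume that $\nabla\theta(\bar\eta)=(\vartheta,0,\dots,0)$ with $\vartheta>0$.

For $r>0$ define

$$\varphi_1(z)=\frac{\bar s_2}{\vartheta}\langle\omega,z\rangle-\frac{r^2}{\bar s_1}\Psi\Big(\frac{z-Z_1(\bar\eta)}r\Big),\qquad\varphi_2(z)=-\frac{\bar s_1}{\vartheta}\langle\omega,z\rangle,\qquad\varphi_3=0.$$

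Each function $\bar s_i\varphi_i$ is concave. Put

$$G(\eta)\triangleq\sum_{i\le3}s_i(\eta)\nabla\varphi_i(Z_i(\eta))=\frac{\theta(\eta)}{\vartheta}\,\omega-r\,\frac{s_1(\eta)}{\bar s_1}\nabla\Psi\Big(\frac{Z_1(\eta)-Z_1(\bar\eta)}r\Big).$$

As $r\to0$, the field $r^{-1}G(\bar\eta+r\zeta)$ tends to $\zeta_1\omega-\nabla\Psi(Z_1'(\bar\eta)\zeta)$, uniformly on $K$. In view of (4.1), we can fix $r$ so that $r\|\zeta\|<r_0$ on $K$ and

$$\|r^{-1}G(\bar\eta+r\zeta)-G_0(\zeta)\|\le\epsilon/2\quad\text{for all }\zeta\in K. \tag{5.7}$$

*Step 3: The sets.* For a small $\delta>0$, take $C_i=\Omega$ for $i>3$ and

$$C_i=\{(t,z)\in\Omega\mid\bar s_i(t-b_i-\delta\varphi_i(z))\le0\},\qquad i=1,2,3.$$

These sets are compact and convex. The numbers $\bar s_i$ have sum zero, so $\bar s_i>0>\bar s_j$ for some $i$ and $j$. Then $b_i<\bar t<b_j$, and $C_i\cap C_j=\emptyset$ for small $\delta$.

For $x\in\mathcal N$ and $i\le3$, consider the following equations for $p=(p_t,p_z)$ and $s$:

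$$\nabla f_i(x)-\nabla f_i(p)=s\,(1,-\delta\nabla\varphi_i(p_z)),\qquad p_t=b_i+\delta\varphi_i(p_z).$$

When $\delta=0$ they have the solution $(\pi_i(x,s_i),s_i)$. Their Jacobian there is nonsingular, since $H_i$ is positive definite. By the implicit function theorem and compactness, for small $\delta$ they have a solution within $O(\delta)$ of this one, uniformly on $\mathcal N$. Its component $s$ has the sign of $\bar s_i$, so $\nabla f_i(x)-\nabla f_i(p)$ is an outward normal to $C_i$ at $p$. Thus $p=P_i(x)$. For $i>3$ we have $P_i(x)=x$.

By the mean value theorem, $\Lambda(x,b)=\kappa\nu$ for some $\kappa=\kappa(x)\in[\kappa_0,2-\kappa_0]$. Consequently, uniformly on $\mathcal N$,

$$N(x)=\Big(\kappa\nu+O(\delta),\ \ -\delta\big(G(\eta)+O(|\nu|+\delta)\big)\Big). \tag{5.8}$$

We choose the constants in (5.8) large enough to allow an additional error of norm $\delta^2$ in $N(x)$.

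*Step 4: Trapping the iterates.* By (5.8), one step of (2.3) with parameter $\alpha\in[0,1]$ gives

$$\eta^+=\eta+\alpha\delta\big(G(\eta)+O(|\nu|+\delta)\big),\qquad|\nu^+|\le(1-\alpha\kappa_0)|\nu|+M\alpha\delta, \tag{5.9}$$

where $M$ does not depend on $\alpha$, $\delta$ or $x\in\mathcal N$. Here we used $|1-\alpha\kappa|\le1-\alpha\kappa_0$ and the Lipschitz continuity of $\gamma_b$.

Put $\zeta=(\eta-\bar\eta)/r$ and

$$\mathcal K\triangleq\{x\mid\zeta\in K,\ |\nu|\le M\delta/\kappa_0\}.$$

This set has nonempty interior, and it lies in $\mathcal N$ for small $\delta$. If $x\in\mathcal K$, then (5.9) gives $|\nu^+|\le M\delta/\kappa_0$. Together with (5.7), it also gives $\zeta^+=\zeta+\alpha\delta g$, with $\|g-G_0(\zeta)\|\le\epsilon/2+O(\delta)$.

Fix $\delta\le\epsilon$ so small that this last bound is at most $\epsilon$. By Lemma 4.1, a sequence starting in $\mathcal K$ stays there. If $\{\alpha_k\}$ is admissible, the sequence does not converge.

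Finally, a sufficiently small perturbation of the sets changes $N$ by at most $\delta^2$ on $\mathcal N$. So the conclusion holds throughout a Hausdorff neighborhood of $(C_1,\dots,C_I)$. Every such neighborhood contains tuples of polytopes in $U$ with empty intersection. ∎

This completes the proof of Theorem 5.1. For separable distances the answer is especially simple.

**Corollary 5.1** *Let Assumptions 2.1 and 2.2 hold, let $I,J\ge3$, and suppose that at least one $f_i$ is separable. Then the family is convergent if and only if all its members are quadratic. Otherwise the conclusions of Proposition 5.3 hold with $U=S$.*

**Proof:** Families of quadratics are of type 1. Conversely, suppose that $w$ is a common scale on $S$ and that $f$ is a separable member. For $j\ne k$, comparing the coefficients of $v_jv_k^2$ in (5.1) gives $(\partial_jw)(\partial_k^2f)=0$. Hence $w$ is constant, and (5.1) shows that every $f_i$ is quadratic. In all other cases Proposition 5.3 applies. ∎

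The corollary covers the Shannon, Burg and Fermi–Dirac entropies.

# 6 Entropic projections and systems of linear equations

Let $A=(a_{ij})$ and $y$ have positive entries. We now take $C_i=\{x\ge0\mid(Ax)_i=y_i\}$ and $f_i(x)=\sum_j(x_j\log x_j-x_j)$ for every $i$. These sets reach the boundary of the zone, but the projection of a positive vector is still positive. It is given by $(P_i(x))_j=x_j\exp(-s_i(x)a_{ij})$, where $s_i(x)$ is the unique number that puts this vector in $C_i$. The step (2.3) becomes

$$x_j^{k+1}=x_j^k\exp\Big(-\frac{\alpha_k}{I}\sum_{i=1}^Ia_{ij}s_i(x^k)\Big). \tag{6.1}$$

For $\alpha_k=1$, the new iterate is the geometric mean of the projections.

The SMART algorithm has the same form, up to normalization, with $\log((Ax)_i/y_i)$ in place of $s_i(x)$. It converges even for inconsistent systems [4, 5]. With exact projections the behavior is very different.

Let $J=d+1$, and fix $\theta\in(0,1)^d$ such that $1,\theta_1,\dots,\theta_d$ are linearly independent over the rationals. For $x>0$ put

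$$\eta_j(x)\triangleq\log x_j-\theta_j\log x_J,\qquad j=1,\dots,d.$$

**Theorem 6.1** *Let $G:R^d\to R^d$ be continuous, let $K\subset R^d$ be compact, and let $0<\epsilon<\frac12$. There are an integer $I$, a positive $I\times J$ matrix $A$, a vector $y$ with $|y_i-1|<\epsilon$, and $\delta\in(0,\epsilon)$ with the following property. Suppose that $x^0>0$, $\frac12\le\langle(\theta,1),x^0\rangle\le2$ and $\alpha_k\in[0,1]$. Then, as long as $\eta(x^0),\dots,\eta(x^k)$ lie in $K$, the iteration (6.1) satisfies*

$$\eta(x^{k+1})=\eta(x^k)+\alpha_k\delta g^k,\qquad\|g^k-G(\eta(x^k))\|\le\epsilon.$$

**Proof:** For $b>0$, let $\tau(\eta,b)$ be the solution of

$$\exp\tau+\sum_j\theta_j\exp(\eta_j+\theta_j\tau)=b.$$

This is a real analytic function. It gives the value of $\log x_J$ at the point of the hyperplane $\langle(\theta,1),x\rangle=b$ with coordinates $\eta$.

We claim that the differences $\tau(\cdot,b)-\tau(\cdot,b')$, with $b,b'\in(1-\epsilon,1+\epsilon)$, span a dense subspace of $C(K)$. As in Cybenko's argument [12], it suffices to show that a signed measure $\mu$ on $K$ annihilating them is zero. For such a measure, analyticity shows that $\int\tau(\eta,b)\,d\mu(\eta)$ is constant for all $b>0$.

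Write $\tau=\log b+\log X$. Then

$$X=1-\sum_jv_jX^{\theta_j},\qquad v_j=\theta_j\exp(\eta_j)\,b^{\theta_j-1}.$$

For large $b$ the $v_j$ are uniformly small on $K$. Lagrange's expansion [19, Section 7.32] gives

$$\log X=\sum_{n\ge1}\frac1{n!}\frac{d^{n-1}}{dX^{n-1}}\Big[\frac{(-\sum_jv_jX^{\theta_j})^n}{X}\Big]_{X=1}=\sum_{m\ne0}\frac{(-v)^m}{m!}\prod_{l=1}^{|m|-1}(\langle m,\theta\rangle-l).$$

The last sum runs over multi-indices and converges absolutely for small $v$. None of its coefficients vanishes, since $\langle m,\theta\rangle$ is irrational. Thus, for large $b$,

$$\int\tau\,d\mu=\mu(K)\log b+\sum_{m\ne0}\gamma_m\,b^{-(|m|-\langle m,\theta\rangle)}\int\exp\langle m,\eta\rangle\,d\mu,$$

with all $\gamma_m\ne0$.

The numbers $|m|-\langle m,\theta\rangle$ are positive and distinct, and only finitely many lie below any bound. Since the left side is constant, letting $b\to\infty$ shows first that $\mu(K)=0$, and then, successively, that every integral on the right is zero. By the Stone–Weierstrass theorem, $\mu=0$. This proves the claim.

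Applying the claim to each component of $G$, we find $y_1,\dots,y_I\in(1-\epsilon,1+\epsilon)$ and vectors $c_i\in R^d$ such that

$$\sum_ic_i=0,\qquad\Big\|\frac1I\sum_i\tau(\eta,y_i)c_i-G(\eta)\Big\|\le\frac\epsilon2\quad\text{on }K.$$

Let the $i$th row of $A$ be $(\theta+\delta c_i,1)$, which is positive for small $\delta$. Put $u=\log x_J$, and choose $M$ with $|\tau|\le M-1$ on $K\times[\frac12,2]$. By the implicit function theorem,

$$s_i(x)=u-\tau(\eta,y_i)+O(\delta),$$

uniformly for $\eta\in K$ and $|u|\le M$. Using $\sum_ic_i=0$, we can rewrite (6.1) as

$$u^+=(1-\alpha)u+\alpha\Big(\frac1I\sum_i\tau(\eta,y_i)+O(\delta)\Big),$$

$$\eta^+=\eta+\alpha\delta\Big(\frac1I\sum_i\tau(\eta,y_i)c_i+O(\delta)\Big).$$

The bound $|u|\le M$ holds at $x^0$, and for small $\delta$ the first equation preserves it. The second equation gives the assertion. ∎

**Corollary 6.1** *For every $J\ge3$ there are a system $Ax=y$ in $J$ unknowns, with positive $A$ and $y$, and a nonempty open set of starting points from which (6.1) fails to converge for every admissible sequence $\{\alpha_k\}$.*

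**Proof:** Apply Theorem 6.1 to $G_0$ and a trap $K$, with $\epsilon$ as in Lemma 4.1. If $\eta(x^0)\in K$ and $\frac12\le\langle(\theta,1),x^0\rangle\le2$, then the iterates remain in the compact subset $\{\eta\in K,\ |u|\le M\}$ of the positive orthant. By Lemma 4.1, $\{\eta(x^k)\}$ does not converge, and so neither does $\{x^k\}$. ∎

# 7 Appendix A: Rigid configurations

We use the notation of Subsection 5.3.

**Proposition 7.1** *Let $I,J\ge3$ and let $U\subseteq S$ be open and convex. Suppose that, for every $x^\circ\in U$, every $e\ne0$ and every choice of three indices, all configurations sufficiently close to $(x^\circ,b^\circ)$ are rigid. Then the family has a common scale on $U$.*

**Proof:** *Step 1: Two differential identities.* Fix $x=x^\circ$, the vector $e$, the three indices, and a vector $v$ with $\langle e,v\rangle=0$. We write $\partial_v$ for differentiation with respect to $x$ in the direction $v$. Put

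$$B_i(x)\triangleq\partial_s^2\beta_i(x,0)=\nabla^3f_i^*(\nabla f_i(x))[e,e,e].$$

Let $\sigma_1,\sigma_2,\sigma_3$ be nonzero numbers with sum zero. For small $h>0$, the choice $b_i=\beta_i(x,h\sigma_i)$ gives a rigid configuration with $s_i=h\sigma_i$.

By (5.6), some vector $v+\tau(1,0)$ is tangent to $\Gamma_b$ at $x$. Rigidity means that the derivative of $s_i$ along this vector is $\chi s_i$, with $\chi$ independent of $i$. Differentiating $\beta_i(x,s_i(x,b_i))=b_i$ gives

$$\partial_v\beta_i+\tau\,\partial_t\beta_i+\chi\,s_i\partial_s\beta_i=0,\qquad i=1,2,3.$$

So the $3\times3$ matrix with rows $(\partial_v\beta_i,\ \partial_t\beta_i,\ s_i\partial_s\beta_i)$ is singular. Its entries have the expansions

$$\partial_v\beta_i=-s_i\partial_vA_i+\tfrac12s_i^2\partial_vB_i+o(h^2),\qquad\partial_t\beta_i=1+O(h),$$

$$s_i\partial_s\beta_i=-s_iA_i+s_i^2B_i+o(h^2).$$

The term of order $h^2$ in its determinant shows that the matrix with rows $(\sigma_i\partial_vA_i,\ 1,\ \sigma_iA_i)$ is singular. By continuity, this remains true for $\sigma=(1,-1,0)$ and its permutations. Hence

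$$\frac{\partial_vA_1}{A_1}=\frac{\partial_vA_2}{A_2}=\frac{\partial_vA_3}{A_3}. \tag{7.1}$$

Call this common value $\mu$. In the original matrix, subtract $\mu$ times the third column from the first. The first column then has entries $s_i^2E_i+o(h^2)$, where $E_i=\frac12\partial_vB_i-\mu B_i$. The term of order $h^3$ in the determinant shows that the matrix with rows $(\sigma_i^2E_i,\ 1,\ \sigma_iA_i)$ is singular.

The same choices of $\sigma$ now give $E_i/A_i+E_j/A_j=0$ for all three pairs $i\ne j$. Therefore every $E_i$ is zero, that is,

$$A_i\,\partial_vB_i=2B_i\,\partial_vA_i. \tag{7.2}$$

Identities (7.1) and (7.2) hold throughout $U$, for all indices, whenever $e\ne0$ and $\langle e,v\rangle=0$.

*Step 2: Divisibility of the cubic form.* Fix $i$ and $x$, and choose linear coordinates in which $H_i(x)=\mathrm{Id}$. Let $F_3(e)=\nabla^3f_i^*[e,e,e]$ and $F_4(e)=\nabla^4f_i^*[e,e,e,e]$, the derivatives being taken at $\nabla f_i(x)$. At $x$ we have

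$$A_i=\|e\|^2,\quad B_i=F_3(e),\quad\partial_vA_i=\tfrac13\langle\nabla F_3(e),v\rangle,\quad\partial_vB_i=\tfrac14\langle\nabla F_4(e),v\rangle.$$

By (7.2), all tangential derivatives of $\frac14F_4-\frac13F_3^2$ on the unit sphere vanish. So this function equals a constant $c$ there, and homogeneity yields

$$F_3(e)^2=\|e\|^2\big(\tfrac34F_4(e)-3c\|e\|^4\big).$$

The polynomial $\|e\|^2$ is irreducible over the reals, so it divides $F_3$. In these coordinates $\nabla^3f_i(x)[v,v,v]=-F_3(v)$. Returning to arbitrary coordinates, we obtain a vector $a_i(x)$ such that

$$\nabla^3f_i(x)[v,v,v]=-3\langle a_i(x),v\rangle\langle H_i(x)v,v\rangle\quad\text{for all }v. \tag{7.3}$$

*Step 3: The scale.* Polarizing (7.3) and contracting with $H_i^{-1}$ gives

$$\nabla\log\det H_i=-(J+2)a_i.$$

The polarized identity also shows that, when $\langle e,v\rangle=0$,

$$\partial_vA_i=-\nabla^3f_i[H_i^{-1}e,H_i^{-1}e,v]=\langle a_i,v\rangle A_i.$$

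Every $v$ is annihilated by some $e\ne0$. So (7.1) implies that all the $a_i$ coincide. Hence $w=(\det H_1)^{-1/(J+2)}$ satisfies $\nabla\log w=a_i$ for every $i$, and (7.3) becomes (5.1). ∎

# 8 Appendix B: Families with a common scale

For a single function, the first part of the next proof is a form of the Maschke–Pick–Berwald theorem [16].

**Proposition 8.1** *If $J\ge2$ and the family has a common scale $w$ on $S$, then it is of type 1, 2 or 3.*

**Proof:** Let $f$ be one member of the family. In the next three displays, subscripts denote partial derivatives. Polarizing (5.1) gives

$$wf_{jkl}+w_jf_{kl}+w_kf_{jl}+w_lf_{jk}=0. \tag{8.1}$$

Differentiate with respect to $x_m$, and subtract the same identity with $l$ and $m$ exchanged. This leaves

$$w_{jm}f_{kl}+w_{km}f_{jl}=w_{jl}f_{km}+w_{kl}f_{jm}.$$

Contracting in $k$ and $l$ with the inverse Hessian, we find that

$$w_{jm}=\kappa f_{jm}$$

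for a continuous function $\kappa$.

The $C^1$ map $\nabla w\circ(\nabla f)^{-1}$ thus has Jacobian $\kappa\,\mathrm{Id}$. Locally, its $j$th component depends only on the $j$th variable, and so does $\kappa$. This holds for every $j$, and $J\ge2$, so $\kappa$ is constant. Therefore $w=\kappa f+\ell$ with $\ell$ affine.

The third derivatives of $\frac12\kappa f^2+\ell f$ are the left sides of (8.1). Hence this function is a polynomial of degree at most two. There are two possibilities:

- If $\kappa=0$, then $w=\ell$, and $f$ is such a polynomial divided by $w$.
- If $\kappa\ne0$, then $w^2=\kappa^2f^2+2\kappa\ell f+\ell^2$ is such a polynomial $q$, and $f=(\sqrt q-\ell)/\kappa$.

Since $\nabla^2w=\kappa\nabla^2f$ and $w$ is common to the family, the constants $\kappa$ of its members are all zero, all positive or all negative. This gives the formulas of types 1, 2 and 3, respectively.

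The resulting formula for $\Phi$ is smooth on the open set $\{\ell>0\}$ in the first case, and on $\{q>0\}$ in the other two. This open set contains $S$. It contains no boundary point of $S$, because $\Phi$ is Legendre. So $S$ is one of its components.

It remains to determine the signature of $Q$ when $w=\sqrt q$. Fix $x\in S$, so that $Q(\hat x)>0$. For $v\in R^J$, let $\tilde v$ be the component of $(v,0)$ that is $Q$-orthogonal to $\hat x$. The map $v\mapsto\tilde v$ is an isomorphism onto the $Q$-orthogonal complement of $\hat x$, and direct differentiation gives

$$\langle\nabla^2w(x)v,v\rangle=Q(\tilde v)/w(x).$$

If the constants $\kappa$ are positive, then $Q$ is positive definite and $S=R^J$. If they are negative, then $Q$ has one positive and $J$ negative eigenvalues. ∎
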